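# Energy Efficient Routing: Approximation Exponents of the Minimum Edges Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A network saves energy when its traffic is concentrated on few links and the other links are switched off. The MINIMUM EDGES ROUTING PROBLEM asks for the smallest set of links that carries given demands in an undirected capacitated network with $n$ nodes. Giroire, Mazauric and Moulierac proved that it is not in APX unless P = NP. Their proof rests on the hardness of finding any valid routing, so it does not apply when demands may be split. We prove that the splittable problem is NP-hard to approximate within $n^{1/2-\varepsilon}$, even with three demands and unit capacities. The exponent is the right one: for arbitrary capacities, we give a deterministic $O(k+\sqrt n)$-approximation for $k$ demands and a randomized $O(\sqrt n\log n)$-approximation for any number of demands. For the original problem, in which each demand follows a single path, we prove NP-hardness within $n^{3/2}/23$, even when a valid routing is supplied. This is tight up to the constant, since every valid routing is within $\sqrt2\,n^{3/2}$ of the optimum.

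## 1 Introduction

The power drawn by a router depends mostly on which of its components are on, and little on the traffic they carry. An operator can therefore save energy by emptying some links and switching off their interfaces. (Giroire, Mazauric, & Moulierac, 2014) modeled this as the MINIMUM EDGES ROUTING PROBLEM. They showed that it has no constant-factor approximation unless P = NP, even with two demands, and even with equal capacities.

Their reductions take an instance whose feasibility is NP-hard to decide and add long detours to it. Two questions remain. What is the true order of the best ratio? And is the problem still hard when demands can be split, so that feasibility is a linear program?

We answer both. Below, $n$ is the number of nodes and $\varepsilon>0$ is any constant.

- The *splittable* problem is NP-hard to approximate within $n^{1/2-\varepsilon}$, with *three demands and unit capacities at the same time* (Theorem 3.1). With two demands and equal capacities it has a 4-approximation (Proposition 4.4.1).

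- If links have costs in $\{0,1\}$, the hardness factor for three splittable demands and unit capacities becomes $n^{1-\varepsilon}$ (Corollary 3.3.1).

- The exponent $1/2$ is *attained* for arbitrary capacities. We obtain the ratio $O(k+\sqrt n)$ deterministically for $k$ splittable demands, and $O(\sqrt n\log n)$ with randomization for all $k$. No capacity is exceeded (Theorem 4.1).

- For *single-path* routing with a valid routing supplied, the best polynomial-time ratio is $\Theta(n^{3/2})$ unless P = NP. In each of the two special cases of Giroire et al., the exponent is 1 (Theorem 5.1).

### 1.1 Related Work

**Minimizing the number of active links.** (Ilsen, Otten, Aschenbruck, & Chimani, 2026) sketch a polynomial inapproximability proof for directed networks. It builds on a construction of Bley for unsplittable routing. (Chimani & Ilsen, 2025) study a splittable, traffic-oblivious problem in digraphs, and propose the version with a given traffic matrix for further study.

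**Capacitated network design.** With edge costs, the splittable problem is fixed-charge network design. For one commodity and nonuniform capacities, Label Cover hardness was proved in digraphs by (Even, Kortsarz, & Slany, 2005). In undirected graphs, (Hajiaghayi, Khandekar, Kortsarz, & Nutov, 2011) obtained the factor $\log^{2-\varepsilon}n$, and (Chakrabarty, Krishnaswamy, Li, & Narayanan, 2013) obtained Label Cover hardness. The latter excludes the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. It is the strongest earlier bound we know for the splittable problem. For equal capacities, polylogarithmic ratios are known if capacities may be exceeded by a polylogarithmic factor (Andrews, Antonakopoulos, & Zhang, 2010), (Antoniadis et al., 2014).

**Origin of the techniques.** Multicommodity flows can simulate linear programs (Itai, 1978), (Ding, Kyng, & Zhang, 2022). Our cycle gadget adapts the encoding by three-way transportation polytopes of (De Loera & Onn, 2006), to which we add switches. Long paths serve as penalties, as in Giroire et al.

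We also need an auxiliary gap for sparse solutions of linear systems, a subject studied by (Amaldi & Kann, 1998). We prove it in the form we use, from the fingerprints of (Karp & Rabin, 1987) and the expanders of (Guruswami, Umans, & Vadhan, 2009). Amplifying a gap with such graphs goes back to (Umans, 1999). Decoding short local lists into global assignments, without the PCP theorem, appears in (Barto & Kozik, 2022) and in the hardness proof for the closest vector problem in (OpenAI, 2026).

As far as we know, Theorem 3.1 is the first polynomial-factor NP-hardness for the splittable problem, with or without costs. It does not improve the known bounds for a single commodity.

The paper proceeds as follows.

- Section 2 defines the routing models.
- Section 3 proves the lower bound for splittable demands.
- Section 4 gives the matching algorithms.
- Section 5 treats single-path routing.
- Section 6 lists open questions.

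## 2 Problem Modeling

A network is a simple undirected graph $G=(V,E)$ with $n$ nodes and positive rational capacities $c_e$. There are $k\ge1$ positive rational demands $D_{st}$, at most one for each ordered pair of distinct nodes. Their endpoints are the *terminals*.

**Definition 2.1** *A routing gives, for each demand, positive weights of total $D_{st}$ to some elementary $s$–$t$ paths. The load $f_e$ is the total weight of the paths through $e$. The routing is valid if $f_e\le c_e$ for all $e$. It is integral if all weights are integers, and single-path if each demand has one path. Its size is the number of edges with positive load.*

**Definition 2.2** *The splittable* MINIMUM EDGES ROUTING PROBLEM *asks for a valid routing of minimum size, denoted $\mathrm{OPT}$. The single-path version asks for a valid single-path routing of minimum size, denoted $\mathrm{OPT}_1$.*

Giroire et al. define the single-path version, while their integer program is written with flows. We consider approximation on feasible instances only.

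### 2.1 Example

Join two nodes $u,v$ by three disjoint paths with $2$, $2$ and $W\ge 2$ edges. Attach three leaves to each of $u$ and $v$, and match them by three demands of value 2. Give every edge capacity 3.

A path can hold only one whole demand, so $\mathrm{OPT}_1=10+W$. With splitting, the two short paths suffice and $\mathrm{OPT}=10$. Thus a gap created by a packing obstruction can vanish when demands are split.

### 2.2 Linear Program

The *volume* of a routing is $\sum_e f_e/c_e$. For an integer $\theta$, let $\mathrm{LP}_\theta$ be the problem of minimizing the volume over valid routings whose paths have at most $\theta$ edges.

It is solvable in polynomial time. Write each demand as a flow in $\theta+1$ successive copies of $V$, from the first copy of its source to any copy of its destination. Solve the resulting linear program, decompose the flows into polynomially many walks, and shortcut the walks to paths.

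For $\theta=\mathrm{OPT}$, an optimal routing is feasible for $\mathrm{LP}_\theta$ and has volume at most $\theta$. Moreover, there are at most $2\theta$ terminals.

## 3 Impossibility of Approximation for Splittable Demands

**Theorem 3.1** *Fix $0<\varepsilon<1/4$. From a 3-CNF formula $\varphi$, one can construct in deterministic polynomial time a network with $n$ nodes, $O(n)$ edges of capacity 1 and three integer demands, together with a valid integral routing, such that:*

> *a) if $\varphi$ is satisfiable, some valid integral routing has size at most $n^{1/2+\varepsilon}$;*
>
> *b) otherwise, every valid routing, integral or not, has size at least $n^{1-\varepsilon}$.*

*Hence, for every fixed $\varepsilon>0$, approximating $\mathrm{OPT}$ within $n^{1/2-\varepsilon}$ is NP-hard on such instances.*

We first build a linear system whose sparse solutions reveal satisfying assignments. We then turn it into a network in which each positive variable, except one, forces the use of a long path.

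### 3.1 Balance Systems

**Definition 3.1.1** *A balance system is a finite set of equations*
$$\sum_{v\in A}x_v=\sum_{v\in B}x_v,\qquad A\neq\emptyset,\quad A\cap B=\emptyset,$$
*with one distinguished variable, the root. Every variable occurs in some equation. The size of the system is the total number of occurrences. A solution is a nonnegative real vector satisfying all the equations.*

The zero vector is always a solution.

Fix an integer $r\ge3$. By adding unused variables, we assume that $\varphi$ has $N$ variables and at most $N$ clauses, where $N\ge2r$ is a sufficiently large power of two. Put
$$q=N^r,\qquad h=N^{r-2},\qquad g=h^r=N^{r^2-2r}.$$

Let $\Psi\in\mathbb F_q[Y]$ be irreducible of degree $N$. The field and $\Psi$ can be constructed in deterministic polynomial time (Shoup, 1990). For $y\in\mathbb F_q$ and a polynomial $f$ of degree less than $N$, define
$$\Gamma_y(f)=\big((f^{h^j}\bmod\Psi)(y)\big)_{0\le j<r}\in\mathbb F_q^{\,r}.$$

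Theorem 3.3 of (Guruswami, Umans, & Vadhan, 2009) states that every set $L$ of at most $h^r$ such polynomials satisfies
$$\sum_{y}|\Gamma_y(L)|\ge\big(q-(N-1)(h-1)r\big)|L|.$$
Here the factor is at least $q/2\ge1$. Applying this to a subset of size $g$ gives
$$|L|\ge g\quad\Longrightarrow\quad\sum_y|\Gamma_y(L)|\ge g.\tag{1}$$
Since $h$ and $q$ are powers of two, each $\Gamma_y$ is additive.

**Lemma 3.1.2** *For fixed $r$, one can construct in polynomial time a balance system with $N^{r^2+r+1}$ distinguished variables, called ports, such that:*

> *a) if $\varphi$ is satisfiable, there is a 0/1 solution in which the root and exactly $N^{r+1}$ ports equal 1;*
>
> *b) otherwise, every solution with positive root has at least $g$ positive ports.*

**Proof**

*Automata.* An automaton $\alpha$ maps each binary word $w$ of length at most $N$ to a state $\alpha(w)$. It has transition tables $\tau_i^\alpha$ such that $\alpha(wb)=\tau^\alpha_i(\alpha(w),b)$ whenever $|w|=i<N$ and $b\in\{0,1\}$. We use three kinds of *basic* automata.

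- For each of the first $R=N^2g^2$ primes $p$, the *fingerprint* $p(w)=\sum_jw_j2^{j-1}\bmod p$.
- For each clause $C$, the automaton with $C(w)=1$ if the partial assignment $w$ makes a literal of $C$ true, and $C(w)=0$ otherwise.
- For each $y\in\mathbb F_q$, the automaton $\Gamma_y(w)=\Gamma_y(\sum_jw_jY^{j-1})$, with state set $\mathbb F_q^{\,r}$. Its transition tables exist by additivity.

For each ordered pair of basic automata, possibly equal, we also use the *product* $(\alpha\times\beta)(w)=(\alpha(w),\beta(w))$. There are polynomially many automata, and their tables are computable in polynomial time.

*The system.* Each automaton $\gamma$, basic or product, has a *state variable* $x_i^\gamma(a)$ for each state $a$ and $0\le i\le N$. It has an *arc variable* $x^\gamma_i(a,b)$ for each state $a$, bit $b$ and $0\le i<N$. The root is one further variable.

We require $x_0^\gamma(a)$ to equal the root if $a$ is the initial state, and to equal 0 otherwise. For $i<N$ we require
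$$x^\gamma_i(a)=x^\gamma_i(a,0)+x^\gamma_i(a,1),\qquad
x^\gamma_{i+1}(a')=\sum_{(a,b):\,\tau_i^\gamma(a,b)=a'}x^\gamma_i(a,b).\tag{2}$$
Each product must agree with its two factors:
$$x_i^\alpha(a,b)=\sum_{a'}x_i^{\alpha\times\beta}((a,a'),b),\qquad
x_i^\beta(a',b)=\sum_{a}x_i^{\alpha\times\beta}((a,a'),b).\tag{3}$$
Finally, we require $x_N^C(0)=0$ for every clause $C$.

The ports are the state variables $x_i^{\Gamma_y}(a)$ with $1\le i\le N$. There are $Nq^{r+1}=N^{r^2+r+1}$ of them.

**a)** Run all automata on a satisfying assignment. Give value 1 to the root and to the states and arcs visited, and value 0 to the rest. All equations hold, and $Nq=N^{r+1}$ ports equal 1.

**b)** Fix a solution with positive root, and let $S_i(\gamma)=\{a:x_i^\gamma(a)>0\}$. Consider the following statement.

> $(H_i)$ There are a nonempty set $L_i\subseteq\{0,1\}^i$ and a set $P_i$ of at least $R-iNg^2/2$ fingerprints such that, for every basic $\beta$ and every $p\in P_i$,
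> $$S_i(\beta)=\beta(L_i),\qquad S_i(p\times\beta)=(p\times\beta)(L_i).$$

Statement $(H_0)$ holds with the empty word and all fingerprints. Suppose that $(H_i)$ holds with $i<N$ and $|L_i|<g$. We prove $(H_{i+1})$.

Let $P_{i+1}$ consist of the members of $P_i$ that are injective on $L_i$. A nonzero integer of absolute value below $2^N$ has fewer than $N$ prime divisors. So each pair of words eliminates fewer than $N$ fingerprints, and
$$|P_{i+1}|\ge R-(i+1)Ng^2/2\ge R/2>0.$$

For $p\in P_{i+1}$, define
$$L^p=\{wb:\ w\in L_i,\ x_i^p(p(w),b)>0\}.$$
Let $\beta$ be basic. By (2) and $(H_i)$, a positive arc of $p\times\beta$ at level $i$ leaves a state $(p(w),\beta(w))$ with $w\in L_i$. Since $p$ is injective on $L_i$, the first sum in (3) has only one term that can be nonzero. Thus, for $w\in L_i$,
$$x_i^{p\times\beta}\big((p(w),\beta(w)),b\big)=x_i^p(p(w),b).$$

The positive arcs of $p\times\beta$ at level $i$ are therefore exactly the pairs $((p\times\beta)(w),b)$ with $wb\in L^p$. By the second equation of (3), the positive arcs of $\beta$ are exactly the pairs $(\beta(w),b)$ with $wb\in L^p$.

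Taking $\beta=p'\in P_{i+1}$ gives $L^p\subseteq L^{p'}$. By symmetry, all the sets $L^p$ are equal. Call this set $L_{i+1}$. It is nonempty because every positive state has a positive outgoing arc. The second equation of (2) now gives $(H_{i+1})$.

If the induction reached level $N$, every $z\in L_N$ would satisfy $x_N^C(C(z))>0$, and hence $C(z)=1$, for every clause $C$. This is impossible, as $\varphi$ is unsatisfiable.

So $(H_i)$ holds with $|L_i|\ge g$ for some $i\ge1$. The number of positive ports at that level is $\sum_y|\Gamma_y(L_i)|$, which is at least $g$ by (1). □

The system may be much larger than its set of ports. We remove this overhead by composing it with itself.

**Lemma 3.1.3** *Fix $0<\delta<1$. One can construct in polynomial time an integer $M\ge N$, polynomially bounded in $N$, and a balance system of size at most $M$, such that:*

> *a) if $\varphi$ is satisfiable, some 0/1 solution with root 1 has at most $M^\delta$ positive variables;*
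>
> *b) otherwise, every solution with positive root has at least $M^{1-\delta}$ positive variables.*

**Proof**

Take $r=\lceil3/\delta\rceil$. The system of Lemma 3.1.2 has size at most $N^d$, for an integer $d$ depending only on $r$. Let $S=N^{r^2+r+1}$ be its number of ports.

Arrange copies of it in a complete $S$-ary tree with $d$ levels, with one child per port. Equate the root of each child with the corresponding port of its parent. The root of the top copy is the new root. There are at most $S^d/2$ copies, so the size is at most
$$\tfrac12S^d(N^d+2)\le M:=N^{d(r^2+r+2)}.$$

**a)** Starting at the top with root 1, use the solution of Lemma 3.1.2 in each copy whose root is 1, and zero in the others. At most $N^{d(r+1)}$ copies are nonzero. They contain at most $N^{d(r+2)}\le M^{3/r}$ variables.

**b)** Each copy with positive root has at least $g$ positive ports. The last level therefore has at least $g^d=N^{d(r^2-2r)}\ge M^{1-3/r}$ positive ports. □

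### 3.2 From Balance Systems to Networks

Consider a balance system of size at most $M$, with $M\ge2$. The network has *left* and *right* nodes, joined by *middle* edges. Each of these nodes $u$ has a *type* $\sigma(u)\in\mathbb N^3$, which prescribes how much of each commodity it sends or receives. All left nodes have type $(1,1,1)$. All capacities are 1.

*Variables.* For a variable with $\kappa$ occurrences, create a cycle of middle edges
$$\ell_1\,a_1\,\ell'_1\,b_1\ \ \ell_2\,a_2\,\ell'_2\,b_2\ \cdots\ \ell_\kappa\,a_\kappa\,\ell'_\kappa\,b_\kappa\ \ \ell_1 .$$
The nodes $\ell_j,\ell'_j$ are left nodes. The nodes $a_j$ and $b_j$ are right nodes of types $(1,0,1)$ and $(0,1,1)$ respectively.

*Equations.* For an equation with sides $A,B$, create right nodes $u$ and $u'$ of types $(|B|,|A|,0)$ and $(|A|,|B|,0)$. If the $j$th occurrence of a variable is in $A$, add the middle edges $\ell_ju$ and $\ell'_ju'$. If it is in $B$, add $\ell'_ju$ and $\ell_ju'$.

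*Switches.* In each cycle, split $a_1$ into two right nodes: $a$, adjacent to $\ell_1$, and $a'$, adjacent to $\ell'_1$. Join $a$ and $a'$ by two internally disjoint *switch paths*, as specified in Table 1.

| Variable | $\sigma(a)$ | $\sigma(a')$ | Edges per switch path | Default value |
|---|---|---|---|---|
| root | $(0,0,1)$ | $(1,0,0)$ | $M^2$ | 1 |
| any other | $(1,0,0)$ | $(0,0,1)$ | $M$ | 0 |

Table 1: The switches.

*Terminals.* Let $\Lambda\le2M$ be the number of left nodes. For $i=1,2,3$, join a new node $s_i$ to every left node. Join a new node $t_i$ to each right node $u$ by $\sigma_i(u)$ internally disjoint paths of two edges. Set $D_{s_it_i}=\Lambda$.

Each occurrence contributes two left nodes, and contributes $(2,2,2)$ to the sum of the right types. Hence every terminal has degree $\Lambda$. There are $3\Lambda$ middle edges, and $12\Lambda\le24M$ edges outside the switch paths. The graph is simple, and it has $\Theta(M^2)$ nodes and edges.

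**Lemma 3.2.1**

> *a) Every valid routing determines a solution of the balance system. If a variable differs from its default value, the routing uses all edges of one of its switch paths.*
>
> *b) Every 0/1 solution determines a valid integral routing that uses only switch paths of variables differing from their default values.*

**Proof**

**a)** The degree of each terminal equals its demand. So the edges at $s_i$ and $t_i$ are saturated by commodity $i$, and no path passes through a terminal of another commodity. Both edges of each two-edge path to $t_i$ are then saturated by traffic ending at $t_i$.

The $3\Lambda$ middle edges form a cut separating a total demand of $3\Lambda$. Hence they are all saturated, and each path contains exactly one of them.

Let $F(e)\in\mathbb R^3_{\ge0}$ list the amounts of the three commodities on a middle edge $e$. Its coordinates sum to 1. Regard $a$, $a'$ and their switch paths as a single node $a_1$ of type $(1,0,1)$. Flow conservation gives
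$$\sum_{\text{middle }e\ni u}F(e)=\sigma(u)\tag{4}$$
at every left or right node $u$.

Consider the cycle of a variable, and give this variable the value $x=F_3(\ell_1a_1)$. Equation nodes receive none of commodity 3. By (4), the amount of commodity 3 therefore alternates between $x$ and $1-x$ around the cycle. The nodes $a_j$ receive none of commodity 2, and the nodes $b_j$ none of commodity 1. This determines $F$ on the cycle. Equation (4) at the left nodes determines the remaining entries of Table 2.

| Middle edge | $F$ |
|---|---|
| $\ell_ja_j$ | $(1-x,\ 0,\ x)$ |
| $\ell'_ja_j$ | $(x,\ 0,\ 1-x)$ |
| $\ell'_jb_j$ | $(0,\ 1-x,\ x)$ |
| $\ell_{j+1}b_j$ | $(0,\ x,\ 1-x)$ |
| from $\ell_j$ to its equation node | $(x,\ 1-x,\ 0)$ |
| from $\ell'_j$ to its equation node | $(1-x,\ x,\ 0)$ |

Table 2: Flows for a variable of value $x$, with $\ell_{\kappa+1}=\ell_1$.

At the node $u$ of an equation, the first coordinate of (4) reads
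$$\sum_{v\in A}x_v+\sum_{v\in B}(1-x_v)=|B|.$$
This is the equation itself, so we have a solution.

If neither switch path of a variable is used, conservation at $a$ gives $F(\ell_1a)=\sigma(a)$. By Tables 1 and 2, the variable then has its default value. Finally, the inner nodes of a switch path are non-terminals of degree two, so such a path is used entirely or not at all.

**b)** Define $F$ by Table 2. Each middle edge carries one unit of one commodity. Equation (4) holds on the cycles by inspection, and at $u$ and $u'$ by the balance equations. Each unit can thus be extended back to its source. At the unsplit right nodes, it can also be extended to its destination.

If a variable has its default value, the units arriving at $a$ and $a'$ match the types of these nodes. Otherwise they are interchanged. We then send each to the other node, one along each switch path, and on to its destination. □

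**Proof of Theorem 3.1**

Apply the construction to the system of Lemma 3.1.3 with $\delta=\varepsilon$. The zero solution gives the promised valid integral routing.

If $\varphi$ is satisfiable, Lemma 3.2.1 b) gives an integral routing that avoids the switch of the root. Its size is at most
$$24M+2M^{1+\varepsilon}=O(n^{1/2+\varepsilon/2}).$$

If $\varphi$ is unsatisfiable, take any valid routing and the solution it determines. If the root is not 1, the routing uses at least $M^2$ edges. Otherwise, at least $M^{1-\varepsilon}-1$ other variables are positive, and each forces $M$ edges of its own. In both cases the size is $\Omega(n^{1-\varepsilon/2})$.

Both stated bounds follow for large $N$. □

### 3.3 Links with Costs

Suppose that each link has a cost, and that we minimize the total cost of the used links.

**Corollary 3.3.1** *For every fixed $\varepsilon>0$, this splittable problem is NP-hard to approximate within $n^{1-\varepsilon}$, even with three demands, unit capacities, costs in $\{0,1\}$ and $O(n)$ edges.*

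**Proof**

Give the switch paths of the root $M$ edges each, and all other switch paths two edges each. Edges of switch paths cost 1 and the others cost 0. Now $n$ and $|E|$ are $\Theta(M)$, and Lemma 3.2.1 is unchanged.

The optimum is at most $4M^\delta$ if $\varphi$ is satisfiable, and at least $M^{1-\delta}-1$ otherwise. Take $\delta=\varepsilon/3$. □

This exponent is optimal in terms of $|E|$. Adding edges by increasing cost until a valid routing exists is an $|E|$-approximation.

## 4 Approximation Algorithms

The lower bound is balanced at an optimum of about $\sqrt n$ edges. We show that smaller and larger optima are both easier to approximate.

**Theorem 4.1** *With arbitrary capacities, the splittable problem admits polynomial-time algorithms with the following ratios:*

> *a) $O(k+\sqrt n)$, deterministically;*
>
> *b) $O(\sqrt n\log n)$ with probability at least $1/2$, the output being always valid;*
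>
> *c) $O(\log n)$, deterministically, if every node is a terminal.*

Case c) includes the splittable version of the all-to-all traffic studied by Giroire et al.

We try all $\theta\le|E|$ and keep the smallest valid routing found. For the analysis, let $\theta=\mathrm{OPT}$. Each of the next three lemmas starts from the solution of $\mathrm{LP}_\theta$ computed in Section 2.2, whose loads we denote by $f_e$. We assume $n\ge6$ and put $\lambda=\lceil\log_2n\rceil$.

### 4.1 Few Demands

We count the saturated edges of a basic solution. A similar count appears in (Chimani & Ilsen, 2025).

**Lemma 4.1.1** *One can compute a valid routing of size at most $\theta(k+\theta)$.*

**Proof**

Restrict $\mathrm{LP}_\theta$ to the polynomially many paths already found, and compute an optimal vertex. The number of paths of positive weight is at most $k$ plus the number of saturated edges. Each saturated edge contributes 1 to the volume, so there are at most $\theta$ of them. Each path has at most $\theta$ edges. □

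### 4.2 Large Optimum

Algorithm 1 is a capacitated variant of the greedy spanner of (Althöfer et al., 1993).

---

**Algorithm 1** SHORT DETOURS

**Require:** A valid routing with loads $f_e$.

Set aside the edges with $f_e>c_e/2$, leaving their traffic unchanged. Call an edge *open* if it has been kept in the loop below and its current load is at most half its capacity.

**for** each other used edge $e=uv$, by nonincreasing capacity, **do**

- **if** some $u$–$v$ path consists of at most $2\lambda$ open edges, move the traffic of $e$ onto it and delete $e$;
- **else** keep $e$.

**end for**

**return** the routing obtained by shortcutting all walks to paths.

---

**Lemma 4.2.1** *Algorithm 1 returns a valid routing of size at most $2n+(4\lambda+2)\theta$.*

**Proof**

*Validity.* When $e$ is processed, its load is still $f_e\le c_e/2$. An edge $e'$ on its detour is open and has $c_{e'}\ge c_e$. Its new load is thus at most $c_{e'}$.

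*Edges more than half full.* At most $2\theta$ edges are set aside. Deleting $e$ replaces its contribution $f_e/c_e$ to the volume by at most $2\lambda f_e/c_e$. Kept edges are never deleted, so no traffic moves twice. The volume at the end of the loop is at most $2\lambda\theta$. Hence at most $4\lambda\theta$ kept edges are no longer open.

*Open edges.* Loads of kept edges only increase during the loop. So an edge open at the end has been open since it was kept. These edges contain no cycle of length at most $2\lambda+1$, since the last edge processed in such a cycle would have been deleted.

If there were more than $2n$ of them, they would contain a subgraph of minimum degree at least three. A ball of radius $\lambda$ in that subgraph would have more than $2^\lambda\ge n$ nodes, a contradiction. □

### 4.3 Small Optimum and Many Demands

We sample pieces of paths and give the sampled pieces extra capacity. This follows the idea of (Antoniadis et al., 2014). To avoid exceeding any capacity, we sample only on edges that have logarithmic slack.

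We use two published results, for undirected multigraphs with $p\le n$ nodes.

- **Sampling** (Spielman & Srivastava, 2011), in the form of (Cohen et al., 2015). Given positive edge weights $w_P$, let $\eta_P$ be $w_P$ times the effective resistance of the edge $P$. Then $\sum_P\eta_P\le p$. Select each edge independently with probability $\pi_P\ge\min\{1,C\lambda\eta_P\}$, where $C$ is an absolute constant, and give it weight $w_P/\pi_P$. With probability at least $1-1/n$, every cut retains at least half its weight.

- **Flow-cut gap** (Linial, London, & Rabinovich, 1995), (Aumann & Rabani, 1998). There is a factor $\gamma=O(\log n)$, with $\gamma\ge1$, such that a valid splittable routing exists whenever the capacity of every cut is at least $\gamma$ times the demand across it.

**Lemma 4.3.1** *With probability at least $1/2$, one can compute a valid routing of size $O(\theta^2\log^2n)$.*

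**Proof**

*Segments.* Call $e$ *heavy* if $f_e>c_e/(24\gamma)$, and *light* otherwise. There are at most $24\gamma\theta$ heavy edges.

A *segment* is a maximal subpath of light edges in a path of the routing. A segment $P$ inherits the weight $w_P$ of its path, and segments of different paths are regarded as distinct. Let $c_P$ be the smallest capacity on $P$. Then
$$\sum_P\frac{w_P}{c_P}\le\sum_e\frac{f_e}{c_e}\le\theta.$$

The ends of segments are terminals or ends of heavy edges. So the segments are the edges of a weighted multigraph $H$ on $O(\gamma\theta)$ nodes.

*Selection.* Compute the numbers $\eta_P$ in $H$. Select each segment independently with probability
$$\pi_P=\min\{1,\ C\lambda\eta_P+12\gamma\lambda\,w_P/c_P\}.$$
Along a selected segment, reserve the capacity $u_P=2\gamma w_P/\pi_P$. By Markov's inequality, $O(\theta\log^2n)$ segments are selected with probability at least $3/4$.

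*The reservations fit.* Fix a light edge $e$. The segments through $e$ with $\pi_P=1$ reserve at most $2\gamma f_e\le c_e/12$. The other reservations on $e$ are independent variables in $[0,c_e/(6\lambda)]$, of total mean at most $c_e/12$.

For a sum $X$ of independent variables in $[0,1]$, the Chernoff bound gives $\Pr[X\ge a]\le2^{-a}$ whenever $a\ge6\,\mathbb EX$. After scaling, take $a=3\lambda$. The random reservations on $e$ exceed $c_e/2$ with probability at most $n^{-3}$. So all reservations fit with probability at least $1-1/(2n)$.

*The reservations suffice.* Regard each segment $P$ as a demand $w_P$ between its ends. With probability at least $1-1/n$, the reserved capacity across every cut of $H$ is at least $\gamma$ times the demand across it. These demands can then be routed along the selected segments, within the reservations.

Substitute these flows for the segments in the original paths, and shortcut walks. The loads of heavy edges do not increase, and those of light edges are at most their reservations.

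The three events hold together with probability at least $1/2$. The heavy edges and the selected segments then support a valid routing, which linear programming finds. They contain $O(\theta^2\log^2n)$ edges, since each segment has at most $\theta$. □

**Proof of Theorem 4.1**

Lemma 4.2.1 always gives a valid routing, with ratio $O(n/\theta+\log n)$.

**a)** Use it if $\theta>\sqrt n$, and use Lemma 4.1.1 otherwise.

**b)** Use it if $\theta>\sqrt n/\log n$, and use Lemma 4.3.1 otherwise.

**c)** Use it with $\theta\ge n/2$. □

### 4.4 Note on Two Demands

Unless P = NP, the number of demands in Theorem 3.1 cannot be lowered.

**Proposition 4.4.1** *With at most two demands and equal capacities, the splittable problem has a 4-approximation.*

**Proof**

Let the capacity be $c$ and the demands be $D_1,D_2$. Two demands can be routed in an undirected graph if and only if each cut has capacity at least the demand across it (Hu, 1963). By Menger's theorem, a subgraph meets this condition exactly when it contains each of the following four families of edge-disjoint paths:

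- $\lceil D_i/c\rceil$ paths between $s_i$ and $t_i$, for $i=1$ and for $i=2$;
- $\lceil(D_1+D_2)/c\rceil$ paths between $\{s_1,s_2\}$ and $\{t_1,t_2\}$;
- the same number between $\{s_1,t_2\}$ and $\{t_1,s_2\}$.

A requirement is omitted if its two sets meet. With one demand, only the first requirement is present. A minimum-cost flow meets each requirement with at most $\mathrm{OPT}$ edges. We return the union. □

## 5 Single-Path Routing

For single paths, even feasibility is NP-hard. To isolate the difficulty of saving links, we assume that a valid single-path routing is supplied with the instance. This assumption only strengthens the lower bounds.

**Theorem 5.1** *Suppose that a valid single-path routing is supplied.*

> *a) Approximating $\mathrm{OPT}_1$ within $n^{3/2}/23$ is NP-hard, while every valid single-path routing has size at most $\sqrt2\,n^{3/2}\,\mathrm{OPT}_1$.*
>
> *b) With two demands, or with equal capacities, the ratio $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$, while the ratio $3n$ is achievable in polynomial time.*

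The lower bounds in b) are the argument of Giroire et al. with longer detours. To pass the exponent 1, we make one displaced demand push $\Theta(n)$ others onto edge-disjoint paths of length $\Theta(n)$.

We start with a feasibility lemma, for which we claim no novelty. We include a proof because the two-commodity theorem of (Even, Itai, & Shamir, 1976) allows many paths per demand.

**Lemma 5.2** *In a connected network with capacities in $\{1,2\}$, it is NP-hard to decide whether two demands of values 2 and 1 have a valid single-path routing. This holds even if a path of capacity 2 for the first demand is given.*

**Proof**

Take a 3-CNF formula with $m$ clauses and at least one pair of complementary literal occurrences. Create nodes $z_0,\dots,z_m$. For each occurrence $o$ in clause $j$, create a path $Z_o$ from $z_{j-1}$ to $z_j$, with new inner nodes.

For each pair $\{o,o'\}$ of complementary occurrences, reserve one edge of $Z_o$ and one of $Z_{o'}$. Make the paths long enough that the reserved edges are pairwise node-disjoint and avoid the nodes $z_j$.

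If the $i$th pair has reserved edges $uv$ and $u'v'$, add nodes $y_i,y'_i$ and complete the hexagon $y_i\,u\,v\,y'_i\,v'\,u'$. Chain the hexagons by edges $y'_iy_{i+1}$. Attach a new node $s$ to $y_1$, and a new node $t$ to the last $y'_i$. The edges of this chain have capacity 2, and all other edges have capacity 1. Set $D_{st}=2$ and $D_{z_0z_m}=1$.

The first demand must follow the chain. It saturates all connecting edges and one side of each hexagon. What remains of a hexagon is the other reserved edge and two dead ends. Thus the second demand can be routed exactly when each clause has a path $Z_o$ with no saturated edge.

Such occurrences are pairwise non-complementary, so they define a satisfying assignment. Conversely, given a satisfying assignment, route the first demand through the false occurrence of each pair. □

**Proof of Theorem 5.1**

**a)** *Upper bound.* There are at most $2\,\mathrm{OPT}_1$ terminals, so $k\le4\,\mathrm{OPT}_1^2$. Any single-path routing has size at most
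$$\min\{n^2/2,\ kn\}\le\sqrt{kn^3/2}\le\sqrt2\,n^{3/2}\,\mathrm{OPT}_1.$$

*Construction.* Call the network of Lemma 5.2 the *core*, and let $\rho\ge2$ be its number of edges. Put $\kappa=\rho^2$ and $\Delta=\kappa(\kappa+1)/2>\kappa$. Multiply the capacities and demands of the core by $\Delta$.

Add nodes $A,B$ and the path $z_0\,A\,B\,z_m$. Attach $\rho$ leaves to $A$ and $\rho$ leaves to $B$. All these edges have capacity $\Delta$. Give the $\kappa$ pairs formed by a leaf of $A$ and a leaf of $B$ the *small* demands $1,\dots,\kappa$.

Finally, take a complete graph on $2\kappa$ new nodes. Decompose it into $\kappa$ Hamiltonian paths by Walecki's classical construction. Join one end of the $j$th path to $A$ and the other to $B$. This gives edge-disjoint $A$–$B$ paths $Q_1,\dots,Q_\kappa$. Give all edges of $Q_j$ capacity $j$.

The number of nodes satisfies $n\le2\rho^2+3\rho+3\le5\rho^2$. We supply the following valid routing: the demand $2\Delta$ follows its given path, the demand $\Delta$ follows $z_0ABz_m$, and the small demand $j$ follows $Q_j$.

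*The core is feasible.* Route its two demands inside it, and route all small demands through $AB$. This uses at most $3\rho+1\le4\rho$ edges.

*The core is infeasible.* The demand $2\Delta$ cannot leave the core, so the demand $\Delta$ must. It cannot use an edge of any $Q_j$. It therefore follows $z_0ABz_m$ and saturates these three edges.

Every small demand must now cross from $A$ to $B$ within $\bigcup_jQ_j$. By downward induction, the demand $j$ follows $Q_j$ and saturates it. Indeed, the paths of larger index are already saturated, and those of smaller index have insufficient capacity. The size is thus at least $2\kappa^2=2\rho^4$.

The gap between the two cases is at least $\rho^3/2>n^{3/2}/23$.

**b)** *Lower bounds.* For two demands, add to the unscaled core a $z_0$–$z_m$ path of $W$ edges of capacity 1.

For equal capacities, start from the undirected edge-disjoint paths problem, which is NP-hard (Even, Itai, & Shamir, 1976). Make the terminals distinct by attaching leaves, and use unit demands and capacities. Add a path of $W$ edges for each pair.

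In both cases a valid routing is explicit. Let $\rho$ bound the numbers of nodes, edges and demands before the addition. Then $n\le2\rho W$, and it is NP-hard to distinguish $\mathrm{OPT}_1\le\rho$ from $\mathrm{OPT}_1\ge W$. Taking $W=\rho^{\lceil4/\varepsilon\rceil}$ gives a gap larger than $n^{1-\varepsilon}$.

*Upper bounds.* Two paths use fewer than $2n$ edges.

With equal capacities $c$, suppose that the used edges of load at most $c/2$ contain a cycle. Move all the traffic of one edge of this cycle around the rest of it, and shortcut walks. The routing stays valid and single-path, and its size decreases. Repeat until these edges form a forest.

The total demand is at most $c\,\mathrm{OPT}_1$, so the total load is at most $nc\,\mathrm{OPT}_1$. Hence at most $2n\,\mathrm{OPT}_1$ edges have load above $c/2$. With the forest, the size is at most $3n\,\mathrm{OPT}_1$. □

## 6 Conclusion and Perspectives

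Choosing which links to switch off stays polynomially hard when routing itself is easy. The approximation exponent is $1/2$ for splittable demands, and $3/2$ for single paths when a valid routing is supplied. The lower bounds assume P ≠ NP, or NP ⊄ BPP against randomized algorithms.

Three questions remain open here.

- Theorem 3.1 relies on *exactly saturated cuts*. How does the best ratio change when capacities may be exceeded by a small factor?
- Is the problem NP-hard within a polynomial factor for *one splittable demand* and arbitrary capacities?
- Can the ratio $O(\sqrt n)$ be reached *deterministically for any number of demands*?
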